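# Which Player Can Be Adaptive? Sharp Condition-Number Bounds for Min-Max Optimization with a Moving Average Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive min-max method of Guo, Xu, Yin, Jin and Yang (2021) rescales the steps of the minimizing player only. We ask whether it matters which player is adaptive. As in their work, an adaptive player uses a moving average of stochastic gradients followed by an arbitrary bounded coordinate-wise scaling. For non-convex strongly-concave problems with condition number $\kappa$, the choice costs exactly one factor of $\kappa$. First, with an adaptive minimizer, a single-loop method with batch size one reaches Moreau-envelope stationarity with $O(\kappa/\epsilon^4)$ samples. This dependence on $\kappa$ is optimal and improves on their $\kappa^3$. Second, with both players adaptive, the method needs $O(\kappa^2/\epsilon^4)$ samples. Third, $\Omega(\kappa^2/\epsilon^4)$ samples are necessary once the maximizer is adaptive, for every constant step size, momentum parameter and batch size, and every zero-respecting minimizer. The same leading terms hold for the gradient norm of the primal objective.

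## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $f$ is smooth, and strongly concave in $y$. Guo et al. (2021) treat Adam, AMSGrad, AdaBound and related methods as instances of the update

$$v_{t+1}=(1-\gamma)v_t+\gamma g_t,\qquad x_{t+1}=x_t-\eta\,s_t\circ v_{t+1}.\tag{2}$$

Here $g_t$ is a stochastic gradient and $1-\gamma$ is the momentum parameter. All that is assumed about $s_t$ is that its entries lie between two positive constants. Their method PDAda applies (2) to $x$ and plain stochastic gradient ascent to $y$. It solves (1) with $O(\kappa^3/\epsilon^4)$ samples, in one loop and without large batches. They leave the best dependence on $\kappa$ open.

They justify the unequal treatment of the players on practical grounds: in their applications, the dual variable gains little from rescaling. We ask whether there is also a mathematical reason. *What does it cost to let each player use an arbitrary adaptive rule?*

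For the minimizer, it costs nothing in $\kappa$. After a slowly moving proximal anchor is added to PDAda, the complexity is $O(\kappa/\epsilon^4)$ for every bounded scaling rule. To our knowledge, this rate was not known for a single-loop method with constant batch size, even without adaptivity.

For the maximizer, the complexity becomes $\Theta(\kappa^2/\epsilon^4)$. This is so even if the scaling factors are confined to $[1,1.01]$.

The asymmetry is visible in the analysis. The minimizer only has to stay near a best response. That can be proved with function values, which tolerate rescaling. The maximizer is analyzed through its Euclidean distance to the solution, so that its noise averages out over a long time. A scaling that depends on the noise prevents this averaging.

Table 1 compares the results.

**Table 1.** Leading terms as $\epsilon\to0$. The first two rows bound $\nabla F$ directly. The other upper bounds use Moreau-envelope or game stationarity. Corollary 3 converts ours to $\nabla F$ by a finishing phase of cost $O(\epsilon^{-2})$.

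| Method | Adaptive player | Loops | Batch size | Samples |
|---|---|---|---|---|
| PDAda (Guo et al., 2021) | min | single | $O(1)$ | $O(\kappa^3/\epsilon^4)$ |
| AdaGDA (Huang et al., 2023) | both | single | $O(1)$ | $\tilde O(\kappa^4/\epsilon^4)$ |
| Smoothed-AGDA (Yang et al., 2022) | none | single | $O(1)$ | $O(\kappa^2/\epsilon^4)$ |
| SAPD+ (X. Zhang et al., 2022) | none | double | $O(1)$ | $O(\kappa/\epsilon^4)$ |
| SPDE (H. Zhang et al., 2026) | none | single | large | $O(\kappa/\epsilon^4)$ |
| **Theorem 1** | min | single | 1 | $O(\kappa/\epsilon^4)$ |
| **Theorem 2** | both | single | 1 | $O(\kappa^2/\epsilon^4)$ |
| **Theorem 4** | max or both | – | any | $\Omega(\kappa^2/\epsilon^4)$ |

## 2 Related Work

**Stochastic Adaptive Methods.** Reddi et al. (2018) showed that a scaling correlated with the noise can move Adam in the wrong direction. Guo et al. (2021) remove this bias with large momentum, using a variance recursion of Wang et al. (2017). Our Lemma 2 is a variant of their two basic lemmas. Huang et al. (2023) and X. Li et al. (2023) analyze min-max methods with adaptive steps for both players. We know of no lower bound that distinguishes the two players.

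**Non-Convex Min-Max Problems.** Lin et al. (2020) analyze stochastic gradient descent ascent for (1). The moving anchor is due to J. Zhang et al. (2020). Its stochastic version by Yang et al. (2022) is the method closest to ours. It has complexity $O(\kappa^2/\epsilon^4)$ under a dual PL condition, with a further cost of order $\kappa^5/\epsilon^2$ to make $\nabla F$ small. Our Theorem 2 uses the same function-value quantities as their analysis.

Linear dependence on $\kappa$ has been obtained with a double loop (X. Zhang et al., 2022) or with large batches (H. Zhang et al., 2026). Treating an approximate best response as an inexact oracle for the other player is an idea found in Devolder et al. (2014).

**Lower Bounds.** H. Li et al. (2021) proved an $\Omega(\kappa^{1/3}/\epsilon^4)$ bound. Zhou (2026) raised the dependence on $\kappa$ to linear, matching SAPD+; see also S. Zhang et al. (2026). Ha (2026) shows that plain stochastic gradient descent ascent is suboptimal under a dual PL condition. Our construction combines a zero-chain in the style of Carmon et al. (2020), the bias mechanism of Reddi et al., and classical parametric resonance.

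## 3 Notations and Preliminaries

Norms are Euclidean, and $\circ$ is the entry-wise product. For a random sequence $X_t$, we write $[X]=\sum_{t=0}^{T-1}\mathbb EX_t$.

**Assumption 1.**

- $\nabla f$ is $L$-Lipschitz, $\mathcal Y\subseteq\mathbb R^{d'}$ is closed and convex, and each $f(x,\cdot)$ is $\lambda$-strongly concave. We put $\kappa=L/\lambda$.
- At $(x_t,y_t)$, the oracle returns conditionally unbiased estimates $g_t^x,g_t^y$ of the partial gradients. Each has conditional variance at most $\sigma^2$.
- $F(x_0)-\inf F\le\Delta$ and $F(x_0)-f(x_0,y_0)\le\Delta$.

**Assumption 2.** The scaling vectors used at step $t$ have entries in $[c_l,c_u]$, where $c_l>0$. They may depend on all oracle outputs up to and including step $t$. We put $\rho=c_u/c_l$.

**Remark.** Assumption 2 holds for AdaBound. It holds for Adam and AMSGrad when the gradients that determine the scaling are bounded (Guo et al., 2021, Table 2).

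Under Assumption 1, $F$ is $2\kappa L$-smooth (Lin et al., 2020, Lemma 4.3). Define

$$K(x,y,z)=f(x,y)+L\|x-z\|^2,\qquad D(y,z)=\min_xK(x,y,z).$$

The function $K$ is $L$-strongly convex and $3L$-smooth in $x$. For each $z$ it has a unique saddle point $(x^*(z),y^*(z))$. The saddle value is the Moreau envelope

$$P(z)=\min_x\{F(x)+L\|x-z\|^2\}=\max_{y\in\mathcal Y}D(y,z),$$

and $\nabla P(z)=2L(z-x^*(z))=\nabla F(x^*(z))$. We measure the errors of the two players by

$$A=K-D\ge0,\qquad B=P-D\ge0.$$

**Lemma 1.**

- (a) $2LA\le\|\nabla_xK\|^2\le6LA$ and $\|\nabla_yA\|^2\le2LA$.
- (b) $L\|x-x^*(z)\|^2\le4(A+B)$ and $\lambda\|y-y^*(z)\|^2\le2B$.
- (c) $\sqrt A$ is $\sqrt{L/2}$-Lipschitz in $y$. Both $\sqrt A$ and $\sqrt B$ are $\sqrt{2L}$-Lipschitz in $z$. The map $y^*$ is $2\sqrt\kappa$-Lipschitz.
- (d) $B(\cdot,z)$ is $\lambda$-strongly convex and $2L$-smooth.

**Lemma 2.** (a) Let $\phi$ be $L'$-smooth, let $x^+=x-\eta s\circ v$ with entries of $s$ in $[c_l,c_u]$, and let $\alpha=\eta c_u\le1/(2L')$. Then

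$$\phi(x^+)\le\phi(x)-\frac{\alpha}{2\rho}\|\nabla\phi(x)\|^2+\frac\alpha2\|v-\nabla\phi(x)\|^2-\frac{\|x^+-x\|^2}{4\alpha}.$$

(b) Let $v_0=0$ and $v_{t+1}=(1-\gamma)v_t+\gamma g_t$. Suppose that $g_t$ has conditional mean $h_t+b_t$ and conditional variance at most $\sigma^2$, where $h_t,b_t$ are determined before step $t$ and $b_0=0$. Then

$$[\|v_{t+1}-h_t\|^2]\le\frac{\|h_0\|^2}{\gamma}+\gamma\sigma^2T+\sum_{t=1}^{T-1}\mathbb E\Big(\frac{\|h_t-h_{t-1}\|}{\gamma}+\|b_t\|\Big)^2.$$

## 4 Anchored Adaptive Algorithms for Min-Max Optimization

**Algorithm 1.** Start from $x_0$, $y_0\in\mathcal Y$, $z_0=x_0$, $v_0=0$ and $m_0=0$. For $t=0,\dots,T-1$, call the oracle once and set

$$\begin{aligned}
v_{t+1}&=(1-\gamma)v_t+\gamma\big(g_t^x+2L(x_t-z_t)\big),\\
x_{t+1}&=x_t-\eta_x\,s_t\circ v_{t+1},\\
z_{t+1}&=z_t+\theta(x_t-z_t).
\end{aligned}$$

Update the dual variable by one of two options.

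- **Option I (plain):** $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_yg_t^y)$.
- **Option II (adaptive, for $\mathcal Y=\mathbb R^{d'}$):** $m_{t+1}=(1-\gamma)m_t+\gamma g_t^y$ and $y_{t+1}=y_t+\eta_y\,s'_t\circ m_{t+1}$.

Return $(x_\tau,y_\tau,z_\tau)$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

For $\gamma\in(0,1]$, $q\in[0,1]$ and a small constant $c>0$, we use the parameters

$$\text{Option I:}\quad\eta_x=\frac{\gamma}{8c_uL},\quad\eta_y=\frac{c\gamma}{\rho^{3/2}L},\quad\theta=q\eta_y\lambda;\tag{3}$$

$$\text{Option II:}\quad\eta_x=\frac{c\gamma}{c_uL},\quad\eta_y=c\eta_x,\quad\theta=qc_u\eta_y\lambda.\tag{4}$$

Let $A_t,B_t$ denote $A,B$ at $(x_t,y_t,z_t)$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There are absolute constants $c,C>0$ such that Option I, with (3) and $q=c$, satisfies

$$\mathbb E\big[\|\nabla P(z_\tau)\|^2+L(A_\tau+B_\tau)\big]\le C\Big(\frac{\rho^{3/2}\kappa L\Delta}{\gamma T}+\rho\gamma\sigma^2\Big).$$

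**Remark.** With $\gamma=\min\{1,\epsilon^2/(2C\rho\sigma^2)\}$, the bound is at most $\epsilon^2$ after

$$T=O\Big(\frac{\rho^{3/2}\kappa L\Delta}{\epsilon^2}+\frac{\rho^{5/2}\kappa L\Delta\sigma^2}{\epsilon^4}\Big)$$

samples. The ratio $\eta_y/\eta_x$ does not depend on $\kappa$, whereas PDAda uses a ratio of order $\kappa^2$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\Delta'=\Delta+\|\nabla_xf(x_0,y_0)\|^2/L$. There are $c,C>0$, depending only on $\rho$, such that Option II, with (4) and $q=c$, satisfies

$$\mathbb E\big[\|\nabla P(z_\tau)\|^2+L(A_\tau+B_\tau)\big]\le C\Big(\frac{\kappa L\Delta'}{\gamma T}+\kappa\gamma\sigma^2\Big).$$

**Remark.** The resulting complexity is $O(\kappa L\Delta'/\epsilon^2+\kappa^2L\Delta'\sigma^2/\epsilon^4)$.

To make $\nabla F$ itself small, we freeze the anchor and increase the momentum in stages, as Guo et al. do under the PL condition.

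**Corollary 3.** For fixed $\rho$, a point with $\mathbb E\|\nabla F(x)\|^2\le\epsilon^2$ can be obtained at an additional cost of $O(\kappa\log(2\kappa)+\kappa^2\sigma^2/\epsilon^2)$ samples for Option I, and $O(\kappa\log(2\kappa)+\kappa^4\sigma^2/\epsilon^2)$ samples for Option II.

### 4.1 Sketch of Analysis

Put $Z_t=L\|x_t-z_t\|^2$ and $r_t=\|y_t-y^*(z_t)\|^2$. The anchor decreases $P$ up to the errors of the players.

**Lemma 3.** If $0<\theta\le1/2$, then

$$\tfrac1{4L}[\|\nabla P(z_t)\|^2]+\tfrac12[Z]\le\Delta/\theta+4[A]+4[B].$$

The next inequality involves the minimizer's error only through $A_t$. This is why the minimizer may be adaptive.

**Lemma 4.** In Option I, let $\eta_yL\le1/6$ and $\xi_t=g_t^y-\nabla_yf(x_t,y_t)$. For every $y\in\mathcal Y$,

$$\begin{aligned}
&\frac{\|y_{t+1}-y\|^2-(1-\eta_y\lambda)\|y_t-y\|^2}{2\eta_y}+B(y_{t+1},z_t)+K(x_t,y,z_t)-P(z_t)\\
&\qquad\le2A_t+\eta_y\|\xi_t\|^2+\langle\xi_t,y_t-y\rangle.
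\end{aligned}$$

It remains to bound $A_t$. A direct use of Lemma 2(b) fails: $y_t$ moves by about $\gamma\sigma/L$ per step, which would leave an error of order $\sigma^2$. We instead show that the minimizer tracks its best response to a moving average of the dual iterates. This average appears only in the proof, and a second use of Lemma 4 bounds its distance from $y_t$.

The last two lemmas allow any $z_0$ and any $q\in[0,1]$. They hold for all sufficiently small $c$, with $C$ independent of $c$.

**Lemma 5.** In Option I, $[A]+[B]\le CQ$ for an absolute constant $C$, where

$$Q=\frac{A_0+B_0+Lr_0}{\eta_yL}+\frac{\rho\gamma\sigma^2T}{L}+q^2[Z].$$

**Lemma 6.** In Option II, $[A]+[B]\le C\kappa Q'$ for a constant $C$ depending only on $\rho$, where

$$Q'=\frac{A_0+B_0}{c^2\gamma}+\frac{\gamma\sigma^2T}{L}+\frac{q^2}{\kappa}[Z].$$

The theorems follow by inserting these bounds into Lemma 3. Full proofs are in Appendices A–D.

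## 5 A Lower Bound for an Adaptive Maximizer

Let the maximizer follow Option II, with each gradient averaged over $M$ oracle calls. The minimizer may be any *zero-respecting* procedure. This means that $x_0=0$, and a coordinate of $x_t$ can be nonzero only if it was nonzero in an earlier primal gradient. We denote its output by $x_T$. Coordinate-wise adaptive steps, anchors, acceleration and averaging are all allowed.

**Theorem 4.** For every $\rho>1$ there is $c>0$ with the following property. Let $\kappa\ge1/c$, $L\Delta\ge\epsilon^2/c$ and $\sigma\ge0$, and put

$$T_*=c\,\frac{\kappa L\Delta}{\epsilon^2}\Big(1+\frac{\kappa\sigma^2}{\epsilon^2}\Big).$$

There is one problem satisfying Assumption 1, with $\Delta'=\Delta$, on which every choice of $\eta_y>0$, $\gamma\in(0,1]$ and $M\ge1$ fails for some dual scaling rule satisfying Assumption 2. Precisely, under that rule every zero-respecting minimizer with $MT\le T_*$ has

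$$\|\nabla F(x_T)\|\ge2\epsilon\quad\text{and}\quad\|\nabla P(x_T)\|\ge2\epsilon$$

with probability at least $1/2$.

**Discussions.** Theorem 4 matches both terms of Theorem 2. The problem is fixed before the parameters are chosen, so tuning them to the instance does not help. The hypothesis $\rho>1$ is necessary, since $\rho=\gamma=1$ gives the dual update of Theorem 1.

The theorem concerns the class of rules in Assumption 2, with constant parameters as in PDAda. It does not claim that Adam's particular rule attains the worst case, and it does not cover time-varying $\eta_y$ and $\gamma$.

### 5.1 Sketch of Analysis

On a quadratic coordinate with curvature $a$, Option II reads

$$m_{t+1}=(1-\gamma)m_t+\gamma(-ay_t+\xi_t),\qquad y_{t+1}=y_t+\eta_ys_tm_{t+1},\qquad m_0=0.\tag{5}$$

A large step size permits resonance.

**Lemma 7.** There are $\mu,\varepsilon_0\in(0,1)$, depending only on $\rho>1$, such that the following holds. Run three noiseless copies of (5), with curvatures $L_0$, $\varepsilon_0^2L_0/4$ and $\varepsilon_0^2L_0$. If $\eta_yc_lL_0\ge4\gamma/\varepsilon_0^4$, the scalings can be chosen so that, at every time $t$, some copy has $|y_t|\ge\mu|y_0|$.

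Too little momentum lets the scaling turn noise into drift.

**Lemma 8.** In (5), let $y_0=-R<0$ and let the $\xi_t$ be independent $\mathcal N(0,\bar\sigma^2)$. Take $s_t=c_u$ if $m_{t+1}<0$, and $s_t=c_l$ otherwise. If

$$\eta_yc_ua\le\frac\gamma4\qquad\text{and}\qquad\bar\sigma\sqrt\gamma\ge8aR\,\frac{\rho+1}{\rho-1},$$

then $\mathbb Ey_t\le-R$ for all $t$.

Our instance reveals nothing to the minimizer until the maximizer overcomes both obstacles. This forces $\eta_yc_uL=O(\gamma)$ and $\gamma\sigma^2/M=O(\epsilon^2/\kappa)$. The players must then traverse a chain of $\Theta(L\Delta/\epsilon^2)$ links, each of which takes $\Omega(1/(\eta_yc_u\lambda))$ steps. Appendix E gives the proof.

## 6 Conclusion

Bounded adaptive scalings affect the two players of (1) differently. The minimizer can use any such rule and retain the optimal $\kappa/\epsilon^4$ complexity, with one loop and one sample per step. Giving the maximizer the same freedom raises the complexity to $\kappa^2/\epsilon^4$. The asymmetric design of PDAda therefore has a worst-case justification. Whether time-varying dual parameters can reduce the extra factor remains open.

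## Appendix A. Proofs of Lemmas 1–4

All second moments below are finite, because the updates grow at most linearly. We use the inequality

$$(1-\omega)(a+b)^2\le a^2+b^2/\omega,\qquad0<\omega\le1.\tag{6}$$

It gives a summation rule. Suppose that $X_t,X_t^+\ge0$, that $X_t^+\le(1-\omega)X_t+p_t$, and that $\sqrt{X_{t+1}}\le\sqrt{X_t^+}+d_t$. Applying (6) with $\omega/2$ and summing gives

$$\frac\omega2\sum_{t<T}X_t\le X_0+\sum_{t<T}p_t+\frac2\omega\sum_{t<T-1}d_t^2.\tag{7}$$

**Proof of Lemma 1.** Let $\hat x=\arg\min_xK(x,y,z)$. Strong convexity and smoothness give the bounds on $\nabla_xK$, and also $L\|x-\hat x\|^2\le2A$. Since $A(x^*(z),y,z)\le B(y,z)$, we have $L\|x^*(z)-\hat x\|^2\le2B$. This proves the first part of (b). Danskin's theorem gives

$$\nabla_yA=\nabla_yf(x,y)-\nabla_yf(\hat x,y),\qquad\nabla_zA=2L(\hat x-x),\qquad\nabla_zB=2L(\hat x-x^*(z)).$$

The rest of (a), and the Lipschitz bounds for $\sqrt A$ and $\sqrt B$, follow.

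As an infimum of $\lambda$-strongly concave functions, $D(\cdot,z)$ is $\lambda$-strongly concave. Its gradient is $\nabla_yf(\hat x,y)$, and $\hat x$ is 1-Lipschitz in $y$. This proves (d) and the second part of (b). Finally,

$$\lambda\|y^*(z)-y^*(z')\|^2\le2B(y^*(z),z')\le4L\|z-z'\|^2.\qquad\blacksquare$$

**Proof of Lemma 2.** For (a), write $\|u\|_s^2=\langle u,s\circ u\rangle$ and $g=\nabla\phi(x)$. Insert

$$-2\langle g,s\circ v\rangle=\|v-g\|_s^2-\|g\|_s^2-\|v\|_s^2$$

into the smoothness inequality, and use $\eta\|v\|_s^2\ge\|x^+-x\|^2/\alpha$.

For (b), the error $e_t=v_{t+1}-h_t$ has conditional mean

$$(1-\gamma)e_{t-1}+\gamma\Big(\frac{1-\gamma}{\gamma}(h_{t-1}-h_t)+b_t\Big)$$

and conditional variance at most $\gamma^2\sigma^2$. Apply convexity of the squared norm and sum, starting from $\mathbb E\|e_0\|^2\le\|h_0\|^2+\gamma^2\sigma^2$. ∎

**Proof of Lemma 3.** With $x^*=x^*(z_t)$,

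$$\begin{aligned}
P(z_{t+1})&\le F(x^*)+L\|x^*-z_{t+1}\|^2\\
&=P(z_t)+\theta\big(L\|x_t-x^*\|^2-L\|z_t-x^*\|^2-(1-\theta)Z_t\big).
\end{aligned}$$

Use Lemma 1(b) and sum, noting that $P(z_0)\le F(x_0)$ and $P\ge\inf F$. ∎

**Proof of Lemma 4.** Let $d=y_{t+1}-y_t$. The projection inequality gives

$$\|y_{t+1}-y\|^2-\|y_t-y\|^2+\|d\|^2\le2\eta_y\langle g_t^y,y_{t+1}-y\rangle.$$

By smoothness and strong concavity,

$$\langle\nabla_yf(x_t,y_t),y_{t+1}-y\rangle\le K(x_t,y_{t+1},z_t)-K(x_t,y,z_t)+\tfrac L2\|d\|^2-\tfrac\lambda2\|y_t-y\|^2.$$

By Lemma 1(c),

$$K(x_t,y_{t+1},z_t)\le P(z_t)-B(y_{t+1},z_t)+2A_t+L\|d\|^2.$$

Also $\langle\xi_t,d\rangle\le\eta_y\|\xi_t\|^2+\|d\|^2/(4\eta_y)$. The terms in $\|d\|^2$ can be dropped because $3L/2\le1/(4\eta_y)$. ∎

## Appendix B. Proof of Theorem 1

**Proof of Lemma 5.** Write

$$\eta=\eta_y,\qquad\alpha=\eta_xc_u=\frac{\gamma}{8L},\qquad\omega=\frac{\gamma}{8\rho},\qquad\nu=\sqrt\rho\,\omega.$$

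For $c\le1/8$ we have $\eta L\le\omega\le\nu\le\gamma/8$ and $\theta\le q\omega$.

*Step 1: the dual gap.* Apply Lemma 4 with $y=y^*(z_t)$, for which $K(x_t,y,z_t)\ge P(z_t)$. By (6) and Lemma 1(c),

$$(1-\eta\lambda)r_{t+1}\le\|y_{t+1}-y^*(z_t)\|^2+4\eta q^2Z_t.$$

Taking expectations and telescoping,

$$[B(y_{t+1},z_t)]\le\frac{r_0}{2\eta}+2q^2[Z]+2[A]+\eta\sigma^2T.$$

Since $B_{t+1}\le2B(y_{t+1},z_t)+4\theta^2Z_t$, we obtain

$$[B]\le CQ+4[A].\tag{8}$$

*Step 2: the averaged dual sequence.* Define $\bar y_0=y_0$ and $\bar y_{t+1}=(1-\nu)\bar y_t+\nu y_{t+1}$. Put

$$W_t=L\|y_t-\bar y_t\|^2,\qquad\bar A_t=A(x_t,\bar y_t,z_t),\qquad\bar B_t=B(\bar y_t,z_t).$$

Convexity of $B(\cdot,z)$, Lemma 1(c) and (6) give

$$\bar B_{t+1}\le(1-\nu/2)\bar B_t+\nu B_{t+1}+4\theta^2Z_t/\nu.$$

Hence $[\bar B]\le CQ+2[B]$.

Now apply Lemma 4 with $y=\bar y_t$. We have $K(x_t,\bar y_t,z_t)-P(z_t)\ge-\bar B_t$ and $y_{t+1}-\bar y_{t+1}=(1-\nu)(y_{t+1}-\bar y_t)$. Therefore

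$$\mathbb EW_{t+1}\le(1-\nu)\mathbb EW_t+2\eta L\,\mathbb E(\bar B_t+2A_t+\eta\sigma^2).$$

Since $W_0=0$ and $2\eta L/\nu=16c/\rho$, summing and using (8) gives

$$\rho[W]\le16c\,(CQ+10[A]).\tag{9}$$

*Step 3: the minimizer.* Apply Lemma 2(b) with $h_t=\nabla_xK(x_t,\bar y_t,z_t)$ and $e_t=v_{t+1}-h_t$. Here

$$\|b_t\|\le L\|y_t-\bar y_t\|,\qquad\|\bar y_t-\bar y_{t-1}\|\le2\nu\|y_t-\bar y_t\|.$$

The map $\nabla_xK$ has Lipschitz constants $3L$, $L$ and $2L$ in its three arguments. Thus

$$[\|e_t\|^2]\le\frac{6LA_0}{\gamma}+\gamma\sigma^2T+\frac{27L^2}{\gamma^2}[\|x_{t+1}-x_t\|^2]+12L[W]+\frac{12L\theta^2}{\gamma^2}[Z].\tag{10}$$

Lemmas 2(a) and 1(a) give

$$A(x_{t+1},\bar y_t,z_t)\le(1-\omega)\bar A_t+\frac\alpha2\|e_t\|^2-\frac{\|x_{t+1}-x_t\|^2}{4\alpha}.$$

By Lemma 1(c), rule (7) applies with $d_t=\nu\sqrt{2W_{t+1}}+\theta\sqrt{2Z_t}$. It yields

$$\frac\omega2[\bar A]\le A_0+\frac\alpha2[\|e_t\|^2]-\frac{[\|x_{t+1}-x_t\|^2]}{4\alpha}+8\omega\big(\rho[W]+q^2[Z]\big).$$

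Insert (10). The movement terms can be dropped because $27\alpha L^2/(2\gamma^2)\le1/(4\alpha)$. Since $\alpha/\omega=\rho/L$, we get $[\bar A]\le CQ+28\rho[W]$. Finally, $A_t\le2\bar A_t+W_t$, so

$$[A]\le CQ+57\rho[W].$$

For small $c$, this and (9) imply $[A]\le CQ$. Then (8) finishes the proof. ∎

**Proof of Theorem 1.** We first bound the initial terms. Let $y^\circ$ maximize $f(x_0,\cdot)$, so that

$$\tfrac\lambda2\|y-y^\circ\|^2\le F(x_0)-f(x_0,y).$$

The right side is at most $\Delta$ for $y=y_0$. It is also at most $\Delta$ for $y=y^*(x_0)$, since then $f(x_0,y)=K(x_0,y,x_0)\ge P(x_0)\ge\inf F$. Hence $Lr_0\le8\kappa\Delta$.

Next, $L\|x_0-x^*(x_0)\|^2\le\Delta$, and $\nabla_xK$ vanishes at the saddle point. Lemma 1(a) therefore gives $A_0\le9\Delta+Lr_0$. Also

$$B_0=P(x_0)-f(x_0,y_0)+A_0\le\Delta+A_0.$$

Thus $A_0+B_0+Lr_0\le C\kappa\Delta$.

By Lemma 3,

$$\tfrac1{4L}[\|\nabla P(z_t)\|^2]+[A]+[B]+\tfrac12[Z]\le\Delta/\theta+5([A]+[B]).\tag{11}$$

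Apply Lemma 5 with $q=c$ small enough that the resulting multiple of $[Z]$ on the right is at most $[Z]/2$. Substituting (3) and dividing by $T$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

**Proof of Lemma 6.** Let $\alpha_x=\eta_xc_u$, $\alpha_y=\eta_yc_u$ and $h_t=(\nabla_xK,\nabla_yK)(x_t,y_t,z_t)$. Put

$$U=\frac{[\|x_{t+1}-x_t\|^2]}{\alpha_x^2L},\qquad V=\frac{[\|y_{t+1}-y_t\|^2]}{\alpha_y^2L},\qquad\mathcal E=\frac{[\|(v_{t+1},m_{t+1})-h_t\|^2]}{L}.$$

Since $\nabla_yK=\nabla_yA-\nabla_yB$, Lemma 1 gives $\|h_0\|^2\le10L(A_0+B_0)$. Lemma 2(b) then gives

$$\mathcal E\le C\big(Q'+c^2(U+V)\big).$$

Apply Lemma 2(a) to $A(\cdot,y_t,z_t)$. Then use (7) with $\omega=\alpha_xL/\rho$ and $d_t=\sqrt{L/2}\,\|y_{t+1}-y_t\|+\theta\sqrt{2Z_t}$. After division by $\alpha_xL$,

$$\frac{[A]}{2\rho}+\frac U4\le\frac{A_0}{c\gamma}+\frac{\mathcal E}2+2\rho c^2V+\frac{8\rho c^2q^2}{\kappa^2}[Z].$$

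Apply Lemma 2(a) to $B(\cdot,z_t)$ with direction $-m_{t+1}$. Here $\|\nabla_yB\|^2\ge2\lambda B$, and

$$\|m_{t+1}+\nabla_yB\|^2\le2\|m_{t+1}-\nabla_yK\|^2+4LA_t.$$

Use (7) with $\omega=\alpha_y\lambda/\rho$ and $d_t=\theta\sqrt{2Z_t}$. After division by $\alpha_yL$,

$$\frac{[B]}{2\rho\kappa}+\frac V4\le\frac{B_0}{c^2\gamma}+\mathcal E+2[A]+\frac{4\rho q^2}{\kappa}[Z].$$

Together these bounds give

$$[A]+[B]/\kappa+U+V\le C\big(Q'+c^2(U+V)\big).$$

Choose $c$ with $Cc^2\le1$. ∎

**Proof of Theorem 2.** When $z_0=x_0$, we have $A_0\le\|\nabla_xf(x_0,y_0)\|^2/(2L)$ and $B_0\le\Delta+A_0$. Hence $A_0+B_0\le\Delta'$. Insert Lemma 6 into (11) and absorb $[Z]$ as before. ∎

## Appendix D. Proof of Corollary 3

Constants here may depend on $\rho$. Run the relevant theorem to accuracy $\epsilon^2$ and freeze $z=z_\tau$. Put $\delta_k=2^{-k}\epsilon^2/L$.

Stage $k\ge1$ runs Algorithm 1 from the previous output, with $q=0$, zero initial moving averages, and $T_k=\lceil\kappa/(c'\gamma_k)\rceil$ steps. Take

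$$\gamma_k=\min\{1,c'L\delta_k/\sigma^2\}\ \text{ in Option I},\qquad\gamma_k=\min\{1,c'L\delta_k/(\kappa\sigma^2)\}\ \text{ in Option II}.$$

Recall that $Lr_0\le2\kappa B_0$. For a small constant $c'$, Lemmas 5 and 6 show by induction that the output of stage $k$ has $\mathbb E(A+B)\le\delta_k$.

*Option II.* Stop when $2^k\ge\kappa^2$. Combining

$$\|\nabla F(x)\|\le\|\nabla P(z)\|+2\kappa L\|x-x^*(z)\|$$

with Lemma 1(b) gives $\mathbb E\|\nabla F(x)\|^2\le C\epsilon^2$.

*Option I.* Stop at the first $k\ge1$ with $2^k\ge\kappa$, and return the average $\bar x$ of the $T=T_k$ iterates of that stage. Let $\hat F=F+L\|\cdot-z\|^2$ and $\Gamma=\hat F(\bar x)-P(z)$. Let $y$ maximize $f(\bar x,\cdot)$. Then

$$\tfrac\lambda2\|y-y^*(z)\|^2\le K(\bar x,y,z)-K(\bar x,y^*(z),z)\le\Gamma.$$

Lemma 4 holds pathwise for this $y$. Summing it and using convexity of $K$ in $x$,

$$T\Gamma\le\frac{r_0+2\Gamma/\lambda}{\eta_y}+\sum_{t<T}\big(2A_t+\eta_y\|\xi_t\|^2+\langle\xi_t,y_t-y^*(z)\rangle\big)+\sqrt{\frac{2\Gamma}\lambda}\,\Big\|\sum_{t<T}\xi_t\Big\|.$$

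The last term is at most $T\Gamma/4+2\|\sum_t\xi_t\|^2/(\lambda T)$. For small $c'$ we have $\eta_y\lambda T\ge8$, so Lemma 5 gives

$$\mathbb E\Gamma\le C\,\mathbb EQ/T\le C\epsilon^2/(\kappa L).$$

The function $\hat F$ is $L$-strongly convex and $4\kappa L$-smooth, and

$$\nabla F(\bar x)=\nabla\hat F(\bar x)-2L(\bar x-x^*(z))+\nabla P(z).$$

Hence $\mathbb E\|\nabla F(\bar x)\|^2\le C(\kappa L\,\mathbb E\Gamma+\epsilon^2)\le C\epsilon^2$.

In both cases, summing the $T_k$ and rescaling $\epsilon$ gives the stated cost. ∎

## Appendix E. Proof of Theorem 4

Write $\eta=\eta_y$.

**Proof of Lemma 7.** First suppose that $k=\eta c_l\gamma L_0\ge4$. Use $s_t=c_l$ in the first copy. With $y_{-1}=y_0$,

$$y_{t+1}=(2-\gamma-k)y_t-(1-\gamma)y_{t-1}.$$

Thus $|y_{t+1}|\ge2|y_t|-|y_{t-1}|$, and $|y_t|$ never decreases.

Now suppose that $k<4$, and put $\omega=\varepsilon_0\sqrt k/2$. Then $\omega\le\varepsilon_0$, and the hypothesis gives $\gamma\le\varepsilon_0\omega$. Number the other two copies $j=1,2$, and put $p_t=\eta c_lm_t/(j\omega)$ in copy $j$. Recursion (5) becomes

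$$p_{t+1}=(1-\gamma)p_t-j\omega y_t,\qquad y_{t+1}=y_t+j\omega(s_t/c_l)p_{t+1}.\tag{12}$$

Let $H=\frac\pi2(1+\rho^{-1/2})$. Let $S$ be the $H$-periodic function equal to $1$ on $[0,\pi/2)$ and to $\rho$ on $[\pi/2,H)$. The system $\dot y=Sp$, $\dot p=-y$ makes a quarter turn on each piece, so its period map is

$$(y,p)\mapsto(-\sqrt\rho\,y,\,-p/\sqrt\rho).$$

Let $Y$ be the first component of its solution from $(1,0)$. On $[0,H]$, $Y(t)$ vanishes only at $\pi/2$, while $Y(2t)$ vanishes only at $\pi/4$ and $\pi/4+H/2$. These times are distinct, so

$$2\mu:=\min_{0\le t\le H}\max\{|Y(t)|,|Y(2t)|\}>0.$$

Put $J=\lceil H/\omega\rceil$. In copy $j$, take $s_t=c_lS(j\omega t)$ for $0\le t<J$, and repeat with period $J$. Each step of (12) differs from the exact flow by $O(\gamma+\omega^2)$, except for a bounded number of switching steps per period, which have error $O(\omega)$. The transition matrices over $t\le J$ steps therefore differ from the flow at time $j\omega t$ by $O(\varepsilon_0)$. These constants depend only on $\rho$.

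Fix a thin cone $|p|\le\beta|y|$, and then take $\varepsilon_0$ small. The exact period maps send the cone strictly into itself and expand $|y|$. The discrete period maps therefore preserve the cone and do not decrease $|y|$. Moreover, for small $\beta$ and $\varepsilon_0$, every start in the cone satisfies

$$|y_t-Y(j\omega t)y_0|\le\mu|y_0|\qquad(t<J).$$

Both copies start in the cone, since $p_0=0$. Applying this bound in each period proves the lemma. ∎

**Proof of Lemma 8.** The update is $y_{t+1}=y_t+\eta(\bar s\,m_{t+1}-\delta|m_{t+1}|)$, where $\bar s=(c_u+c_l)/2$ and $\delta=(c_u-c_l)/2$.

We first bound $\mathbb E|m_t|$ from below. Fix $t\ge1$ and let $k=\min\{t,\lfloor1/\gamma\rfloor\}$. Add a common amount $e>0$ to $\xi_{t-k},\dots,\xi_{t-1}$. The changes $m'_j,y'_j$ at time $t-k+j$ start at zero and satisfy

$$m'_{j+1}=(1-\gamma)m'_j+\gamma(e-ay'_j),\qquad y'_{j+1}-y'_j\in\eta\,m'_{j+1}\,[c_l,c_u].$$

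By induction, $0\le m'_j\le e$ and $0\le ay'_j\le e/4$ for $j\le k$. Hence

$$m'_k\ge\tfrac34\big(1-(1-\gamma)^k\big)e\ge\gamma ke/3.$$

The mean of these $k$ noises is $\mathcal N(0,\bar\sigma^2/k)$. It is independent of their deviations from the mean and of all earlier noises. Given those, $m_t$ is a continuous function of the mean with slope at least $\gamma k/3$. Thus

$$\mathbb E|m_t|\ge\frac{\gamma k}{3}\sqrt{\frac{2}{\pi k}}\,\bar\sigma\ge\frac{\gamma k}{4}\,\bar\sigma\sqrt\gamma.$$

Put $b_t=aR(1-(1-\gamma)^t)\le2aR\gamma k$. The hypothesis on $\bar\sigma$ gives $\delta\,\mathbb E|m_t|\ge\bar s\,b_t$.

Now let $l_t=-R-\mathbb Ey_t$ and $n_t=\mathbb Em_t-b_t$. Then $l_0=n_0=0$, and

$$n_{t+1}=(1-\gamma)n_t+\gamma al_t,\qquad l_{t+1}\ge l_t-\eta\bar s\,n_{t+1}.$$

If $0\le n_t\le2al_t$, then $0\le n_{t+1}\le2a(1-\gamma/2)l_t$ and $l_{t+1}\ge(1-\gamma/2)l_t$. So $0\le n_t\le2al_t$ for all $t$, and in particular $l_t\ge0$. ∎

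**Proof of Theorem 4.**

*Step 1: a gated chain.* Fix a smooth, odd, nondecreasing function $\chi$ with $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Fix a smooth function $\psi$ with $\psi=1$ on $(-\infty,1/2]$ and $\psi=0$ on $[1,\infty)$. Put

$$\ell(w,x)=-\chi(w)^2\tanh x-2\chi(w).$$

Then $|\ell|\le3$ and $\partial_w\ell\le0$. For $x,w\in\mathbb R^N$ and $u\in\mathbb R^{n+3}$, define

$$f_0(x,w,u)=\sum_{i=1}^N\big(\zeta\psi_i\,\ell(w_i,x_i)-(w_i-\phi_{i-1})^2\big)-\tfrac12\|u\|^2.$$

Here $\phi_0=1$ and $\phi_i=\tanh x_i$. The gate is $\psi_1=\psi(\|u\|^2/2)$, and $\psi_i=1$ for $i>1$.

Choose an absolute constant $\zeta\le1/6$ so small that $\zeta|\partial_w\ell|\le1/2$ and $f_0$ is $\frac12$-strongly concave in $(w,u)$. Each summand has a bounded Hessian, and each variable occurs in at most two summands. So $f_0$ is $C_0$-smooth for an absolute constant $C_0\ge1$.

The maximizer of $f_0(x,\cdot,\cdot)$ has $u=0$ and

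$$2(w_i-\phi_{i-1})=\zeta\,\partial_w\ell(w_i,x_i)\in[-1/2,0].$$

The value function $F_0$ satisfies $|F_0|\le3\zeta N$.

Suppose that $|x_N|<1$, and let $j$ be the first index with $|x_j|<1$. Then $|\phi_{j-1}|>3/4$, so $|w_j|\ge1/2$. By Danskin's theorem,

$$\partial_jF_0(x)=\big(-\zeta+2(w_{j+1}-\phi_j)\big)\operatorname{sech}^2x_j\le-0.4\,\zeta,\tag{13}$$

where the term containing $w_{j+1}$ is absent if $j=N$.

*Step 2: scaling.* Put $L_0=L/C_0$, $E_0=25\epsilon^2/(\zeta^2L_0)$ and $N=\lfloor\Delta/E_0\rfloor$. Define

$$f(x,y)=E_0\,f_0\big(\sqrt{L_0/E_0}\;x,\ \Lambda^{1/2}y/\sqrt{E_0}\big).$$

The diagonal matrix $\Lambda$ has the three curvatures of Lemma 7 on the first three $u$-coordinates, and $2\lambda$ elsewhere. For large $\kappa$ its entries lie in $[2\lambda,L_0]$, so $f$ is $L$-smooth and $\lambda$-strongly concave in $y$.

Start from $x=w=0$. Set the first three $u$-coordinates to $\sqrt2/\mu$ and the other $n$ to $-2/\sqrt n$. The oracle adds independent $\mathcal N(0,\sigma^2/n)$ noise to these last $n$ coordinates of $\nabla_yf$, and is otherwise exact.

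The two initial gaps are at most $6\zeta NE_0$ and $(3\zeta N+6/\mu^2)E_0$. Both are at most $\Delta$ once $\Delta\ge12E_0/\mu^2$. Also $\nabla_xf(x_0,y_0)=0$, so $\Delta'=\Delta$.

If $x_N=0$, then (13) gives $\|\nabla F(x)\|\ge2\epsilon$. The same bound holds for $\nabla P(x)$. Indeed, if $|x^*_N(x)|<\sqrt{E_0/L_0}$, apply (13) to $\nabla P(x)=\nabla F(x^*(x))$. Otherwise, use $\nabla P(x)=2L(x-x^*(x))$.

It therefore suffices to show that the last coordinate of the output is zero.

*Step 3: the gate stays closed.* While $\|u\|^2\ge2$, the $u$-coordinates of $y$ follow (5). During this time $x$ and $w_2,\dots,w_N$ remain zero, because their gradients vanish. Put

$$C_1=\frac{4\rho C_0}{\varepsilon_0^4},\qquad C_2=512\Big(\frac{\rho+1}{\rho-1}\Big)^2,$$

and assume $\kappa\ge20C_1$. Scalings that are not specified below equal $c_l$.

If $\eta c_uL\ge C_1\gamma$, Lemma 7 keeps $\|u\|^2\ge2$ forever.

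Suppose next that $\eta c_uL<C_1\gamma$ and $\gamma\sigma^2/M\ge C_2\lambda E_0$. Use the rule of Lemma 8 on the noisy coordinates. Until the gate opens, these coordinates of $\sqrt n\,y$ agree with independent copies of the process in that lemma, with

$$a=2\lambda,\qquad R=\sqrt{2E_0/\lambda},\qquad\bar\sigma^2=\sigma^2/M.$$

The hypotheses of the lemma hold, so each copy has mean at most $-R$ at all times.

Since $\eta c_ua\le1/4$, $\gamma\le1$ and $M\ge1$, recursion (5) bounds the variances up to time $T_*$ by a number independent of $\eta,\gamma,M$ and $n$. Choose $n$ large. By Chebyshev's inequality and a union bound, with probability at least $1/2$ the empirical mean of the copies stays below $-R/\sqrt2$ up to time $T_*$. On this event $\|u\|^2\ge2$ throughout, and the output is zero.

*Step 4: the chain is slow.* In the remaining case, $\eta c_uL<C_1\gamma$ and $\gamma\sigma^2/M<C_2\lambda E_0$.

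We have $|\partial_{w_i}f_0|\le5/2$ whenever $|w_i|\le1/4$. So, until it first leaves $[-1/4,1/4]$, $w_i$ moves by at most $5\eta c_u\lambda$ per step. Put

$$n_0=\Big\lfloor\frac1{20\eta c_u\lambda}\Big\rfloor\ge\frac{\kappa}{40C_1\gamma}.$$

The chain has two properties:

- For $i\ge2$, the gradient in $w_i$ vanishes when $w_i=x_{i-1}=0$.
- The gradient in $x_i$ vanishes when $|w_i|\le1/4$ and $x_i=w_{i+1}=0$, with no condition on $w_{i+1}$ if $i=N$.

Induction on time now shows, for all $i$ together, that $w_i=0$ up to time $(i-1)n_0$, and that $|w_i|\le1/4$ and $x_i=0$ up to time $in_0$. Hence the last coordinate of the output is zero whenever $T\le Nn_0$.

Finally, $N=\Theta(L\Delta/\epsilon^2)$, $\lambda E_0=\Theta(\epsilon^2/\kappa)$, and

$$MNn_0\ge\frac{N\kappa}{40C_1}\cdot\frac M\gamma\ge\frac{N\kappa}{40C_1}\max\Big\{1,\frac{\sigma^2}{C_2\lambda E_0}\Big\}.$$

The right side is at least $T_*$ for a sufficiently small $c$ depending only on $\rho$. ∎
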